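# On the rate of convergence of classification rules under a margin condition when the design density is smooth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax rate of the excess misclassification risk is determined for $p$-smooth a posteriori probabilities, margin exponent $\alpha$, and a $q$-smooth design density which may vanish. Smoothness of the density improves the rate of Audibert and Tsybakov if and only if $\alpha\cdot\min\{p,1\}>1$ and $q>\alpha p$. Two new rates then appear, and for large $q$ the dimension drops out of the exponent. Upper and lower bounds agree up to constants for all values of $\alpha,p,q$ and the dimension. For $p\le1$ the new rates are attained by a partitioning rule whose cells are chosen without the labels. The usual kernel, cubic partitioning and nearest neighbor rules do not attain them in general.

*Key words and phrases:* classification, cluster assumption, data-dependent partition, margin condition, minimax rate of convergence.

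## 1 Introduction

Consider a random pair $(X,Y)$ in $[0,1]^d\times\{0,1\}$ and a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ of independent copies. Write $m(x)=\mathbf P\{Y=1|X=x\}$, and let $f^*=1_{\{m>1/2\}}$ be the Bayes classifier. A rule $f_n$ built from the sample is judged by its excess risk

$$\mathcal E(f_n)=\mathbf P\{f_n(X)\ne Y\}-\mathbf P\{f^*(X)\ne Y\}=\mathbf E\left\{|2m(X)-1|\cdot1_{\{f_n(X)\ne f^*(X)\}}\right\}$$

(cf. Devroye, Györfi and Lugosi (1996), Theorem 2.2). Suppose that $m$ is $p$-smooth and that the margin condition

$$\mathbf P\{0<|m(X)-1/2|\le t\}\le\bar c\cdot t^\alpha\tag{1}$$

holds for all $t>0$. Audibert and Tsybakov (2007) proved that the minimax rate is then $n^{-\gamma_0}$, where

$$\gamma_0=\frac{p(1+\alpha)}{p(2+\alpha)+d}.$$

They obtained the faster rate $n^{-p(1+\alpha)/(2p+d)}$ when the density of $X$ is bounded away from zero and infinity on a regular support.

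Kohler and Krzyżak (2007) analyzed kernel, partitioning and nearest neighbor plug-in rules, both with and without a lower bound on the density. Their reason for removing this bound was that it leaves very few distributions when $p\ge1$ and $\alpha>1$. Indeed, if the density is bounded away from zero and

$$\alpha\cdot\min\{p,1\}>1,\tag{2}$$

then $m$ cannot cross $1/2$ in the interior of the support (cf. Audibert and Tsybakov (2007), Proposition 3.4).

In this paper we ask whether this conflict between the assumptions can be put to use. We allow the density to vanish, so that $m$ can cross $1/2$, but we require it to be $q$-smooth. Does $q$ affect the rate?

In regression it does not, since the lower bound of Stone (1982) already holds for a uniform design. We show that in classification it does, precisely when (2) holds and $q>\alpha p$. The minimax exponent is then the smaller of

$$\gamma_1=\frac{p+q}{2p+q+d}\qquad\text{and}\qquad\gamma_2=\frac{q(1+\alpha)}{q(2+\alpha)+\alpha d},$$

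both of which exceed $\gamma_0$. The reason is that (2) confines the decision boundary to the zero set of the density, and a smooth density has few connected regions of appreciable height.

To our knowledge, $n^{-\gamma_0}$ was the best available bound under these assumptions. Gadat, Klein and Marteau (2016) and Csáji et al. (2023) treat vanishing densities by restricting the mass of regions of low density. Blaschzyk and Steinwart (2018) impose geometric conditions at the decision boundary. Samworth (2012) and Cannings, Berrett and Samworth (2020) use smooth densities in settings which correspond to $\alpha=1$.

The closest procedure is that of Rigollet (2007), who takes majority votes on estimated components of a density level set. There the Bayes classifier is assumed to be constant on each component, the level is fixed, the components are separated, and only the risk inside them is bounded. Here constancy follows from (1), and we bound the whole risk. This requires arbitrarily low levels and components which may be thin or touch each other. Section 2 describes the rule and states the theorems, and Section 3 contains the proofs.

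## 2 Main results

For $s>0$ we call $u:[0,1]^d\to\mathbb R$ *$(s,C)$-smooth* if it has continuous derivatives of all orders less than $s$, and its Taylor polynomials $T_xu$ of degree $\lceil s\rceil-1$ satisfy

$$|u(z)-T_xu(z)|\le C\cdot\|z-x\|^s\quad\text{for all }x,z\in[0,1]^d.$$

Given positive numbers $\alpha,\bar c,p,C,q,L$, we use the following assumptions:

**(A1)** Inequality (1) holds for all $t>0$.

**(A2)** $X$ has a $(q,L)$-smooth density $\rho$ with respect to the Lebesgue measure $\lambda$ on $[0,1]^d$.

**(A3)** The function $m:[0,1]^d\to[0,1]$ is $(p,C)$-smooth.

First we construct a partition from the empirical measure $\mu_n$ of $X_1,\dots,X_{\lfloor n/2\rfloor}$. Let $h=2^{-J}$ be the smallest power of two with $h\ge n^{-1/(2p+q+d)}$. Let $M$ be the dimension of the space of polynomials of degree less than $q$, and put

$$\epsilon=h^{q+d},\qquad\kappa=24M,\qquad\Lambda=1+Ld^{q/2}.$$

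Denote by $\Pi_n(s)$ the finite set of polynomials of degree less than $s$ whose coefficients are multiples of $n^{-2}$ in $[-n,n]$. All choices below are made in a fixed order.

Let $Q\subseteq[0,1]^d$ be an open dyadic cube of side-length $r\ge h$, and put $\eta_Q=\Lambda r^q$. The *test sets* of $Q$ are

$$B(P,P',\pm)=\left\{x\in Q:\ P(x)>\kappa\eta_Q,\ \ \pm(P'(x)-P(x))\ge\frac{P(x)}{2M}\right\},\qquad P,P'\in\Pi_n(q).$$

A polynomial $P\in\Pi_n(q)$ is *plausible* on $Q$ if every test set $B$ of $Q$ satisfies

$$\left|\int_BP\,d\lambda-\mu_n(B)\right|\le\frac{\mu_n(B)}\kappa+\eta_Q\lambda(B)+\epsilon.\tag{3}$$

If no polynomial is plausible, put $G_Q=\emptyset$. Otherwise choose a plausible $P_0$, and let $k\le M$ be the dimension of the span of $\{P-P_0:P\text{ plausible}\}$. Choose plausible $P_1,\dots,P_k$ which maximize $|\det(P_1-P_0,\dots,P_k-P_0)|$, computed in a basis of this span. Define

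$$G_Q=\left\{x\in Q:\ P_0(x)>\kappa\eta_Q,\ \ |P_i(x)-P_0(x)|<\frac{P_0(x)}{2M}\ \ (i=1,\dots,k)\right\}.$$

Lemma 2 below shows that, with high probability, the density is positive throughout $G_Q$.

For $j=0,\dots,J$, let $G_j$ be the union of the sets $G_Q$ over the cubes of side-length $2^{-j}$. Up to a null set, $[0,1]^d$ is partitioned into cells of two kinds:

- the *cells of generation $j$* are the sets $V\setminus(G_0\cup\dots\cup G_{j-1})$, where $V$ is a connected component of $G_Q$ for a cube $Q$ of side-length $2^{-j}$;
- the *remainder cells* are the sets $Q\setminus(G_0\cup\dots\cup G_J)$, where $Q$ has side-length $h$.

The rule $f_n$ is now computed from the second half of the sample. On a cell of any generation it is the majority vote. On a remainder cell it minimizes the number of errors in that cell among the classifiers $1_{\{T>0\}}$, $T\in\Pi_n(p)$. For $p\le1$ this is again a majority vote, so $f_n$ is then a plug-in partitioning rule. The rule does not depend on $\alpha$, $\bar c$ or $C$.

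**Theorem 1** *Let (2) hold. Then, under (A1), (A2) and (A3), the rule defined above satisfies*

$$\mathcal E(f_n)\le c_1\cdot\left(n^{-\gamma_1}+n^{-\gamma_2}\right)\qquad(n\ge2),$$

*where $c_1$ depends only on $\alpha,\bar c,p,C,q,L,d$. Moreover, there is a constant $K=K(\alpha,p,q,d)$ such that the bound remains true if (1) is required only for $t\ge n^{-K}$.*

Next we give the minimax rate for all values of the parameters.

**Theorem 2** *Let $L\ge L_0$, where $L_0$ depends only on $q$ and $d$. Let $\mathcal P$ be the class of distributions satisfying (A1), (A2) and (A3). Then for all sufficiently large $n$*

$$c_2\cdot n^{-\gamma}\le\inf_{f_n}\ \sup_{\mathcal P}\ \mathcal E(f_n)\le c_3\cdot n^{-\gamma},$$

*where $c_2,c_3>0$, the infimum is over all classification rules, and*

$$\gamma=\begin{cases}\gamma_0&\text{if (2) fails or }q\le\alpha p,\\ \gamma_1&\text{if (2) holds and }\alpha p<q\le d,\\ \gamma_2&\text{if (2) holds and }q>\max\{\alpha p,d\}.\end{cases}$$

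*The lower bound also holds for rules which are given the density $\rho$.*

Finally we turn to the classical rules. A *distance-weighted vote* assigns the label $1$ to $x$ if and only if $\sum_iW_i\cdot(Y_i-1/2)>0$, where the weights $W_i\ge0$ are measurable functions of $x$ and $\|X_1-x\|,\dots,\|X_n-x\|$. This covers the nearest neighbor rule and the kernel rule with any nonnegative radial kernel. A *cubic partitioning rule* takes majority votes on a nonrandom grid of equal cubes and assigns the label $0$ to empty cubes.

**Theorem 3** *Let $d\ge3$ and let $\alpha\ge3$ be an odd integer. There is a distribution with a polynomial density and a Lipschitz continuous $m$, satisfying (A1) for some $\bar c$, such that for all sufficiently large $n$*

$$\mathcal E(f_n)\ge c_4\cdot n^{-\frac{1+\alpha}{\alpha-1+d}}$$

*for every distance-weighted vote and every cubic partitioning rule.*

**Remark 1.** As $q\to\infty$, the exponent $\gamma_2$ tends to $(1+\alpha)/(2+\alpha)$, which involves neither $d$ nor $p$. For example, if $p=1$, $\alpha=2$ and $d=10$, the minimax exponent is $3/14$ for $q\le2$, equals $1/2$ at $q=10$, and tends to $3/4$. In the setting of Theorem 3, the classical rules therefore miss the minimax rate by a power of $n$ whenever $d\ge4$ and $q$ is large.

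**Remark 2.** The exponent can jump at the boundary of (2). For $p=\alpha=1$ it is $2/(3+d)$ for every $q$, while for $p=1$, any $\alpha>1$ and large $q$ it exceeds $2/3$. By Theorem 1, the improvement uses (1) only down to a polynomially small scale. This scale must be finer than the usual one. If (1) is required only for $t\ge n^{-p/(p(2+\alpha)+d)}$, then the flat design in Section 3.2 is admissible for every $\alpha$, and the lower bound $n^{-\gamma_0}$ returns.

**Remark 3.** The exponent $\gamma_2$ has the form found by Tsybakov (2004) for decision sets with entropy exponent $d/q$. Counting components of level sets through local polynomial approximation goes back to Yomdin (1985). Our test sets are a multiplicative version of those of Yatracos (1985). The differences $P_i-P_0$ form a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). The rule needs $p$, $q$ and $L$, and we make no claim about its practical performance.

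## 3 Proofs

We write $g=m-1/2$, $\mu=\mathbf P_X$ and $\beta=\min\{p,1\}$. The letter $c$ denotes positive constants which depend only on the parameters and may change at each occurrence. Since $\mathcal E(f_n)\le1$, we may assume that $n$ is large.

The Taylor polynomials of $g$ and $\rho$ are uniformly bounded in $L_1([0,1]^d)$, and hence their coefficients are bounded by $c$. It follows that $\rho\le c$ and

$$|g(x)-g(z)|\le c\|x-z\|^\beta,\qquad|\rho(x)-\rho(z)|\le c\|x-z\|^{\min\{q,1\}}.\tag{4}$$

### 3.1 Proof of Theorem 1

Put $\omega=\min\{p,q,1\}$ and

$$K=\max\left\{1,\frac{3+4d/\omega}{\alpha-1/\beta}\right\}.$$

We use (1) only for $t\ge n^{-K}$. The first lemma is a quantitative form of Proposition 3.4 in Audibert and Tsybakov (2007).

**Lemma 1** *Let $V\subseteq[0,1]^d$ be open and connected, with $\rho\ge1/n$ on $V$. Then at least one of the following holds:*

$$|g|<1/n\text{ on }V,\qquad\mu(V\cap\{g\le0\})\le1/n,\qquad\mu(V\cap\{g\ge0\})\le1/n.$$

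*Proof.* By symmetry we may assume that $g(x_0)\ge1/n$ for some $x_0\in V$. Divide $[0,1]^d$ into closed cubes of side-length $w=1/\lceil n^{2/\omega}\rceil$. By (4), $g$ and $\rho$ vary by less than $1/(2n)$ over distances up to $2\sqrt d\,w$.

For a cube $S$ which meets $V$, put $\zeta(S)=\lambda(S\cap\{g\le0\})$. This vanishes for a cube $S_0$ containing $x_0$. Since $V$ is connected, each such $S$ is joined to $S_0$ by a chain of at most $w^{-d}$ cubes which meet $V$, with consecutive cubes touching.

Let $t=n^{-K}$ and $Z=\{0<g\le t,\ \rho\ge1/(2n)\}$. Then (1) gives $\lambda(Z)\le2n\bar c\,t^\alpha$. Let $S$ and $S+e$ be consecutive cubes of a chain, so that $\|e\|\le\sqrt d\,w\le1$. We have $\rho\ge1/(2n)$ on $S+ve$ for all $v\in[0,1]$.

Suppose that $x\in S$, $g(x)>t$ and $g(x+e)\le0$. By (4), the set of $v\in[0,1]$ with $x+ve\in Z$ has length at least $ct^{1/\beta}$. By Fubini's theorem, the set of such $x$ has measure at most $ct^{-1/\beta}\lambda(Z)$. Consequently

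$$\zeta(S+e)\le\zeta(S)+\lambda(Z)+ct^{-1/\beta}\lambda(Z)\le\zeta(S)+cn\,t^{\alpha-1/\beta}.$$

Summing along each chain and then over the cubes, we obtain

$$\mu(V\cap\{g\le0\})\le cw^{-2d}n\,t^{\alpha-1/\beta}\le cn^{-2}\le1/n.\qquad\square$$

Let $\Omega$ be the event that

$$|\mu(B)-\mu_n(B)|\le\mu_n(B)/\kappa+\epsilon$$

for all test sets $B$ of all cubes. For a single $B$, this follows from $|\mu(B)-\mu_n(B)|\le\mu(B)/(2\kappa)+\epsilon/2$. By Bernstein's inequality, the latter fails with probability at most $2e^{-cn\epsilon}$. There are polynomially many test sets, and $n\epsilon\ge n^{2p/(2p+q+d)}$. Hence $\mathbf P(\Omega^c)\le1/n$.

**Lemma 2** *On $\Omega$, every dyadic cube $Q$ of side-length at least $h$ has the following properties:*

*(i) $G_Q$ has at most $c$ connected components;*

*(ii) $\rho>\eta_Q$ on $G_Q$;*

*(iii) $\mu(\{x\in Q\setminus G_Q:\rho(x)>3\kappa\eta_Q\})\le c\epsilon$.*

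*Proof.* The set $G_Q$ is defined by at most $2d+2M+1$ strict polynomial inequalities $F_i>0$ of bounded degree. Its components are therefore components of $\{F\ne0\}$, where $F=\prod_iF_i$. The latter set is homeomorphic to $\{(x,t)\in\mathbb R^{d+1}:tF(x)=1\}$. By Theorem 2 in Milnor (1964), the zero set of a polynomial of degree $l\ge1$ in $\mathbb R^{d+1}$ has at most $l(2l-1)^d$ components. This proves (i).

Round the coefficients of a Taylor polynomial of $\rho$ at a point of $Q$. Since $Mn^{-2}\le h^q$, this gives $P^*\in\Pi_n(q)$ with $|\rho-P^*|\le\eta_Q$ on $Q$. On $\Omega$ the polynomial $P^*$ is plausible. By Cramer's rule and the maximality of the determinant,

$$P^*=P_0+\sum_{i=1}^k\theta_i(P_i-P_0)\quad\text{with }|\theta_i|\le1.$$

On $G_Q$ we conclude that $P^*\ge P_0/2>12\eta_Q$, which proves (ii).

To prove (iii), we first show that

$$\mu(B(P,P',\pm))\le c\epsilon\quad\text{whenever }P\text{ and }P'\text{ are plausible}.\tag{5}$$

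Call this set $B$ and put $H=\int_BP\,d\lambda$. By the definition of $B$ we have $\eta_Q\lambda(B)\le H/\kappa$. Thus (3) for $P$ gives $\mu_n(B)\le2H+2\epsilon$. Applying (3) to both polynomials, we get

$$\frac H{2M}\le\left|\int_B(P'-P)\,d\lambda\right|\le2\left(\frac{\mu_n(B)}\kappa+\frac H\kappa+\epsilon\right)\le\frac H{4M}+3\epsilon.$$

Hence $H\le12M\epsilon$, and $\mu(B)\le2\mu_n(B)+\epsilon\le c\epsilon$. This is (5).

Now let $x\in Q$ and $\rho(x)>3\kappa\eta_Q$, so that $P^*(x)>2\kappa\eta_Q$. If $x\notin B(P^*,P_0,-)$, then $P_0(x)>P^*(x)/2>\kappa\eta_Q$. If in addition $x$ lies in none of the sets $B(P_0,P_i,\pm)$, then $x\in G_Q$. So (iii) follows from (5). $\square$

Put $D=3\kappa2^q\Lambda$. Call an open dyadic cube of side-length $r$ *active* if it contains a point with $r^q\le\rho(x)\le Dr^q$. The next lemma avoids a logarithmic loss at $q=d$.

**Lemma 3** *The sum of $\lambda(Q)$ over all active cubes of all sizes is at most $c$.*

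*Proof.* Let $Q$ be active with side-length $r$. Let $H\ge r^q$ be the maximum of $\rho$ on its closure, attained at $x_0$. The polynomial $T=T_{x_0}\rho$ satisfies $|T|\le\Lambda H$ on $Q$. By scaling and the equivalence of norms in finite dimension, $\|\nabla T\|\le cH/r$ on $Q$. For $x\in Q$ with $\|x-x_0\|\le\tau r$ we therefore have

$$\rho(x)\ge H\cdot(1-c\tau-L\tau^q).$$

So there is a constant integer $l$ such that $Q$ contains a dyadic cube $Q^*$ of side-length $2^{-l}r$ on which $\rho\ge r^q/2$. We take $l$ so large that also $D2^{-lq}<1/2$. Then no dyadic cube contained in $Q^*$ is active.

Given $x$, consider the largest active $Q$ with $x\in Q^*$, if there is one. Every active cube containing $x$ is larger than $Q^*$. Hence $x\in\tilde Q^*$ for at most $l$ active cubes $\tilde Q$. It follows that

$$\sum\lambda(Q)=2^{ld}\sum\lambda(Q^*)\le l\,2^{ld}.\qquad\square$$

From now on we condition on the first half of the sample and assume that $\Omega$ holds. For a cell $A$, let $\Delta(A)$ be the conditional expectation of $2\int_A|g|\cdot1_{\{f_n\ne f^*\}}\,d\mu$. It suffices to bound the sum of $\Delta(A)$ over all cells. We repeatedly use $1/n\le h^{2p+q+d}$ and $h^{p+q}\le cn^{-\gamma_1}$.

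*Remainder cells.* Let $A\subseteq Q$ be a remainder cell. Lemma 2(iii) gives $\mu(A)\le ch^{q+d}$. By (A3) there is $T\in\Pi_n(p)$ with $|g-T|\le ch^p$ on $Q$. The excess risk of $1_{\{T>0\}}$ on $A$ is then at most $ch^p\mu(A)$.

We use the following maximal inequality (cf. van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1). If a finite class of sets has VC dimension at most $v$, and all its members lie in a set of probability $b$, then the expected maximal deviation between their empirical and true probabilities for $N$ observations is at most $c(v)\sqrt{b/N}$.

The error sets $\{(x,y):x\in A,\ 1_{\{T(x)>0\}}\ne y\}$ have VC dimension bounded in terms of $p$ and $d$. Since $f_n$ minimizes the empirical error on $A$, we get

$$\Delta(A)\le ch^p\mu(A)+c\sqrt{\mu(A)/n}\le ch^{p+q+d}.$$

The $h^{-d}$ remainder cells together contribute at most $ch^{p+q}$.

*A single majority vote.* Let $A$ be a cell of some generation, and put $a=\int_Ag\,d\mu$ and $b=\mu(A)$. We may assume $b>0$. An observation falls into $A$ with label $1$ or $0$ with probabilities $b/2+a$ and $b/2-a$. If $a\neq0$, Chernoff's bound shows that the vote selects the worse label with probability at most

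$$\left(1-b+\sqrt{b^2-4a^2}\right)^{n/2}\le e^{-na^2/b}.$$

By Lemma 2(ii) and $\eta_Q\ge1/n$, Lemma 1 applies to the component $V$ from which $A$ was formed. In each of its three cases the better label has excess risk at most $2/n$ on $A$. Therefore

$$\Delta(A)\le\frac2n+2|a|e^{-na^2/b}\le\frac2n+\sqrt{\frac{\mu(A)}n}.\tag{6}$$

We also claim that, for $0<\delta\le1$,

$$\Delta(A)\le\frac6{n\delta}+2\delta\cdot b_\delta,\qquad\text{where }b_\delta=\mu(A\cap\{0<|g|\le\delta\}).\tag{7}$$

This is clear in the first case of Lemma 1. By symmetry, it remains to consider $\mu(A\cap\{g\le0\})\le1/n$. Then $a\ge\delta(b-b_\delta)-2/n$. If $|a|<\delta b/2$, this implies

$$2|a|<\delta b<2\delta b_\delta+4/n.$$

If $|a|\ge\delta b/2$, then

$$2|a|e^{-na^2/b}\le2|a|e^{-n\delta|a|/2}\le2/(n\delta).$$

In both cases (7) follows from the first inequality in (6).

*Summation over the generations.* By Lemma 2(i), each cube produces at most $c$ cells. The terms $2/n$ in (6) thus add up to at most $ch^{-d}/n\le ch^{p+q}$.

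Let $Q$ have side-length $r<1$ and parent $Q'$. Every cell $A$ produced by $Q$ lies in $G_Q\setminus G_{Q'}$. By Lemma 2(ii) and (iii), we have $r^q\le\rho\le Dr^q$ on this set, apart from a subset of mass at most $c\epsilon$. Hence

$$\mu(A)\le Dr^{q+d}\cdot1_{\{Q\text{ active}\}}+ch^{q+d}.\tag{8}$$

First let $q\le d$. Then $r^{(q+d)/2}\le h^{(q-d)/2}\lambda(Q)$. From (8) and Lemma 3, the sum over the cells of all generations satisfies

$$\sum_A\sqrt{\frac{\mu(A)}n}\le\frac c{\sqrt n}\left(1+h^{\frac{q-d}2}\sum_{Q\text{ active}}\lambda(Q)+h^{-d}h^{\frac{q+d}2}\right)\le c\sqrt{\frac{h^{q-d}}n}\le ch^{p+q}.$$

Together with (6), this proves the theorem for $q\le d$.

Now let $q>d$. Let $r_0$ be the smallest power of two with $r_0\ge n^{-\alpha/(q(2+\alpha)+\alpha d)}$, and put $\delta=r_0^{q/\alpha}\in[1/n,1]$. We apply (7) and (1) to the cells produced by cubes of side-length at least $r_0$. They contribute at most

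$$\frac{c\,r_0^{-d}}{n\delta}+2\bar c\,\delta^{1+\alpha}\le cn^{-\gamma_2}.$$

We apply (6) and (8) to the later generations, if there are any. Apart from the terms $2/n$, they contribute at most

$$c\sum_{j:\,2^{-j}<r_0}2^{jd}\sqrt{\frac{2^{-j(q+d)}}n}\le c\sqrt{\frac{r_0^{q-d}}n}\le cn^{-\gamma_2}.$$

This completes the proof. $\square$

### 3.2 Proof of Theorem 2

*Upper bounds.* By Theorem 4.2 in Audibert and Tsybakov (2007), the rate $n^{-(1+\alpha)/(2+\alpha+\varrho)}$ is attainable under (A1) whenever $m$ belongs to a known class with supremum norm entropy $O(\varepsilon^{-\varrho})$. The class in (A3) has $\varrho=d/p$ (cf. Kolmogorov and Tikhomirov (1961)). This gives the rate $n^{-\gamma_0}$.

For the other two cases, write $\phi(v)=(1+v)/(2+v+vd/q)$. Then $\gamma_1=\phi(q/p)$ and $\gamma_2=\phi(\alpha)$, and $\phi'$ has the sign of $q-d$. Thus for $q>\alpha p$ the smaller exponent is $\gamma_1$ if $q\le d$ and $\gamma_2$ if $q>d$. Theorem 1 gives the required bounds.

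*Lower bounds.* We use Assouad's method. Fix the following infinitely differentiable functions:

- densities $\rho_0$ and $\rho_1$ supported in $[3/4,1]^d$ and $[0,1/2]^d$, respectively;
- a function $\chi$ with values in $[0,1]$ which equals $1$ on $[0,1/2]^d$ and $0$ on $[3/4,1]^d$;
- a function $\psi$ with values in $[0,1]$ which equals $1$ for $\|x\|\le1/8$ and $0$ for $\|x\|\ge1/4$, and has nonzero gradient on $\{\psi=1/2\}$.

Choose $L_0$ so that $\rho_0$ is $(q,L_0/2)$-smooth.

Divide $[0,1/2]^d$ into $N$ cubes of small side-length $r$, with centers $x_j$. Let $S_j$ and $S_j'$ be the balls around $x_j$ of radii $r/4$ and $r/8$. For $\sigma\in\{-1,1\}^N$ and $\delta>0$ put

$$u_\sigma(x)=-1+\sum_{j=1}^N(1+\sigma_j)\,\psi\left(\frac{x-x_j}r\right),\qquad g_\sigma=\delta\cdot\chi\cdot\operatorname{sign}(u_\sigma)\,|u_\sigma|^\beta.$$

Then $|g_\sigma|\le\delta$, and $g_\sigma=\sigma_j\delta$ on $S_j'$. Changing $\sigma_j$ changes $g_\sigma$ only on $S_j$.

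The derivatives of $u_\sigma$ of order $i$ are $O(r^{-i})$, and $v\mapsto\operatorname{sign}(v)|v|^\beta$ is the identity for $p\ge1$ and is $p$-Hölder for $p<1$. So $m=1/2+g_\sigma$ satisfies (A3) if $\delta\le c_0r^p$. Here and below, $c_0\le1/4$ is a sufficiently small constant.

We use two designs with an amplitude $a\le c_0\delta^\alpha$. Neither depends on $\sigma$.

The *flat design* is $\rho=a\rho_1+(1-a)\rho_0$, and it satisfies (A2). The condition on the gradient of $\psi$ gives $\lambda(\{|u_\sigma|\le v\}\cap[0,1]^d)\le cv$ for all $v>0$. Hence

$$\mu(\{0<|g_\sigma|\le t\})\le ca\cdot\min\{1,(t/\delta)^{1/\beta}\}.$$

If (2) fails, then $1/\beta\ge\alpha$, and (A1) follows.

The *island design* is

$$\rho(x)=a\sum_{j=1}^N\psi\left(\frac{2(x-x_j)}r\right)+a'\rho_0(x),$$

where $a'\in[0,1]$ normalizes $\rho$. It satisfies (A2) if $a\le c_0r^q$. On its support $|g_\sigma|$ is either $0$ or $\delta$, the latter with probability at most $a$. So (A1) holds for every $\alpha$.

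For both designs, $\mu(S_j)\le car^d$ and, when $r$ is small, $\sum_j\mu(S_j')\ge ca$. Suppose that $nar^d\delta^2\le c_0$, and let $\sigma,\sigma'$ differ only in coordinate $j$. The Hellinger affinity of the corresponding laws of $(X,Y)$ is at least $1-4\delta^2\mu(S_j)$. By Le Cam's inequality (cf. Tsybakov (2009), Lemma 2.3), the two error probabilities of any test between them add up to at least

$$\tfrac12\left(1-4\delta^2\mu(S_j)\right)^{2n}\ge\tfrac14.$$

For $x\in S_j'$ the value $f_n(x)$ is such a test. The average of $\mathcal E(f_n)$ over $\sigma$ is therefore at least

$$\frac\delta4\sum_{j=1}^N\mu(S_j')\ge c\,a\delta.$$

It remains to choose $r$, $\delta$ and $a$. We take them of the orders shown below, with $1/(2r)$ an integer and with sufficiently small constant factors, first in $\delta$ and then in $a$.

| Case | Design | $r$ | $\delta$ | $a$ | $a\delta$ |
|---|---|---|---|---|---|
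| (2) fails | flat | $n^{-1/(p(2+\alpha)+d)}$ | $r^p$ | $r^{\alpha p}$ | $n^{-\gamma_0}$ |
| $q\le\alpha p$ | island | $n^{-1/(p(2+\alpha)+d)}$ | $r^p$ | $r^{\alpha p}$ | $n^{-\gamma_0}$ |
| $q>\alpha p$ | island | $n^{-1/(2p+q+d)}$ | $r^p$ | $r^q$ | $n^{-\gamma_1}$ |
| $q>\alpha p$ | island | $n^{-\alpha/(q(2+\alpha)+\alpha d)}$ | $r^{q/\alpha}$ | $r^q$ | $n^{-\gamma_2}$ |

Every row satisfies $\delta\le c_0r^p$, $a\le c_0\delta^\alpha$ and $nar^d\delta^2\le c_0$. The last three rows also satisfy $a\le c_0r^q$. This proves all the lower bounds. They hold even if $\rho$ is known, because $\rho$ does not depend on $\sigma$. $\square$

### 3.3 Proof of Theorem 3

Let $z$ be the center of $[0,1]^d$, and let $U$ be the open ball of radius $1/6$ around $z$. Let $\pi_d>0$ be the normalized surface measure of the cap $\{e:\|e\|=1,\ e_1\ge1/2\}$, and put $\tau=\pi_d\cdot20^{-\alpha}$. Define

$$u(x)=\frac1{36}-\|x-z\|^2,\qquad\rho=\frac{u^{\alpha-1}}{\int_{[0,1]^d}u^{\alpha-1}\,d\lambda},\qquad g=\frac{\tau u_+-u_-}d,$$

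where $u_+$ and $u_-$ are the positive and negative parts of $u$. Since $\alpha-1$ is even, $\rho$ is a polynomial density. The function $g$ is Lipschitz continuous and $|g|\le1/4$. The part of the cube where $|u|\le t$ has volume at most $ct$, and $\rho\le ct^{\alpha-1}$ there. This gives (A1).

Put $s=n^{-1/(\alpha-1+d)}$, and let $U_s$ be the set of points of $U$ within distance $s$ of its boundary. Then

$$\int_{U_s}g\,d\mu\ge cs^{1+\alpha}.\tag{9}$$

For $x\in U_s$, the ball of radius $4\sqrt d\,s$ around $x$ has mass at most $cs^{\alpha-1+d}=c/n$. So with probability at least $c$ it contains no sample point.

*Distance-weighted votes.* Fix $x\in U_s$. Then $0<u(x)\le s/3$ and $1/7\le\|x-z\|\le1/6$. We show that $g\rho$ has a nonpositive integral over every sphere around $x$ of radius $R\ge4s$. For $R>1/3$ this is clear, because the sphere misses $U$. For $R\le1/3$ the sphere lies in $[0,1]^d$, and for unit vectors $e$

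$$u(x+Re)=u(x)-2R\,\langle e,x-z\rangle-R^2.$$

This is at most $R$ for all $e$. On the cap $\langle e,x-z\rangle\ge\|x-z\|/2$ it is at most $R/12-R/7\le-R/20$. The spherical mean of $\tau u_+^\alpha-u_-^\alpha$ is thus at most $(\tau-\pi_d20^{-\alpha})R^\alpha=0$, as claimed.

Now condition on the distances $\|X_i-x\|$, and suppose that all of them are at least $4s$. The weights are then fixed, and the labels are independent with success probabilities at most $1/2$. Comparison with fair coins shows that $\sum_iW_i(Y_i-1/2)\le0$ with conditional probability at least $1/2$. Hence $\mathbf P\{f_n(x)=0\}\ge c$ on $U_s$, and (9) gives the assertion.

*Cubic partitioning rules.* If the side-length is at most $s$, then the cube containing any given $x\in U_s$ is empty with probability at least $c$, and (9) applies again.

Otherwise, at most $2d/s$ grid hyperplanes meet the sphere $\partial U$. For $d\ge3$, one-dimensional projections of the uniform distribution on $\partial U$ have a bounded density. So for a small constant $\theta>0$, at least half of $\partial U$ has distance more than $\theta s$ from all these hyperplanes.

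The radial segment of length $2\theta s$ centered at such a point lies in a single cube. The rule is constant on this segment, so it differs from $f^*$ on one of its halves. Integration of $|g|\rho\ge c|u|^\alpha$ in polar coordinates yields $\mathcal E(f_n)\ge cs^{1+\alpha}$. $\square$
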